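# Loss-Based Variational Prediction Without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier, Loaiza-Maya, Martin and Koo showed that the predictive built from a variational approximation to a Gibbs posterior merges with the exact Gibbs predictive, provided that the expected score has a unique maximizer and the sample score is locally quadratic there. We remove both requirements. For weakly dependent data and continuous scores with an integrable envelope, we give a necessary and sufficient condition for merging to hold for every prior and every approximation with Kullback–Leibler error $o_p(\sqrt n)$. The order $\sqrt n$ is sharp. Strictly proper scores satisfy the condition under primitive assumptions, even when neither predictive converges. For Lipschitz models with $d$ parameters, the worst-case total variation error of Gaussian variational prediction is of order $\min\{1,(d^3\log^3 n/n)^{1/4}\}$, up to the fourth root of a logarithm. Merging holds uniformly if and only if $d\log n=o(n^{1/3})$.

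**Keywords:** Gibbs posteriors; variational inference; merging; non-identified models; proper scoring rules; dependent data

## 1. Introduction

Loss-based Bayesian prediction updates a prior through a scoring rule, without supposing that the predictive model is true. The resulting Gibbs posterior is often replaced by a variational approximation, which yields the Gibbs variational predictive (GVP) of Frazier, Loaiza-Maya, Martin and Koo (2025; hereafter FLMK). Their main theorem says that the GVP and the exact Gibbs predictive merge in total variation. The proof shows that both approach the predictive at a unique optimal parameter value.

Related comparisons take the same route. Wang and Blei (2019) assume a unique optimum and local asymptotic normality. McLatchie et al. (2025) assume concentration around a population optimum. The finer approximations of Katsevich and Rigollet (2024) concern posteriors with one non-degenerate global mode. Risk bounds such as those of Alquier et al. (2016) and Alquier and Ridgway (2020) need no identification, but they cannot distinguish two different forecasts with the same expected score.

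Under misspecification, such forecasts are a real possibility. Nagayasu and Watanabe (2020) exhibit a one-neuron regression with two distinct optimal predictives, and Berk (1966) already showed that the posterior need not converge. Concentration on the set of optima, as in Shalizi (2009), leaves open whether the exact and variational posteriors select the *same* optimum.

We show that they generally do. Sampling noise separates competing optima by order $\sqrt n$ in cumulative score, whereas a mean-field approximation costs only order $d\log n$. Serial dependence can cancel this noise, and we prove that such cancellation is the only obstruction. We then give a finite-sample bound and determine the dimension at which Gaussian approximations can begin to select a different forecast.

The closest antecedent is Caponnetto and Rakhlin (2006). For independent data and Donsker classes, they show that the $o(n^{-1/2})$-minimizers of an empirical risk have vanishing $L_2$ diameter. Nagayasu and Watanabe (2020) study the same tie-breaking for the Bayesian free energy, with independent data and finitely many optimal distributions. Block et al. (2022, 2024) use anti-concentration for near-optima of Gaussian processes. Our merging theorem allows dependence and infinite variance, and uses neither an entropy condition nor a Gaussian approximation. To our knowledge, the characterization for dependent data and the dimension threshold for variational prediction are new.

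Section 2 fixes the setting and Section 3 states the results. Section 4 gives a toy example, Section 5 treats two models of FLMK, and Section 6 concludes. Assumptions and proofs are in Appendix A.

## 2. Setup and Loss-Based Prediction

### 2.1 Preliminaries and Notation

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process, where the covariate $X_t$ may be absent, and let $\mathcal F_t=\sigma(Z_s:s\le t)$. The parameter space $\Theta$ is a compact metric space, and $\|\cdot\|$ is the supremum norm on $C(\Theta)$. The predictive $P_\theta^{(t)}$ for $Y_{t+1}$ is a fixed measurable function of $(\theta,X_{t+1},Z_t,Z_{t-1},\dots)$. For a positively oriented scoring rule $s$, write

$$
f_t(\theta)=s(P_\theta^{(t-1)},Y_t),\qquad \mathcal S=\mathbb Ef_1,\qquad S_n=\sum_{t=1}^nf_t,\qquad \xi_n=S_n-n\mathcal S .
$$

We use $\mathrm D$ for Kullback–Leibler divergence, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function, applied coordinatewise.

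### 2.2 Exact and Variational Predictives

Given a prior $\Pi$ and $w>0$, the Gibbs posterior is $\Pi_n(\mathrm d\theta)\propto e^{wS_n(\theta)}\Pi(\mathrm d\theta)$. Let $\widehat Q$ be an $\mathcal F_n$-measurable probability measure on $\Theta$, such as an exact or approximate minimizer of $\mathrm D(\cdot\|\Pi_n)$ over a variational family. Set

$$
K_n=\mathrm D(\widehat Q\|\Pi_n),\qquad P_Q^{(n)}=\int P_\theta^{(n)}\,\mathrm d\widehat Q,\qquad P_\Pi^{(n)}=\int P_\theta^{(n)}\,\mathrm d\Pi_n .
$$

The predictives *merge* if $d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\to0$ in probability.

When $\Theta=[0,1]^d$, we call the law of $\Phi(\eta)$ *Gaussian* if $\eta$ is a Gaussian vector, and *mean-field* if $\eta$ also has diagonal covariance. FLMK use this transformation for their bounded parameters.

## 3. Merging Without Identification

### 3.1 A Characterization of Merging

**Definition 1.** Parameter values $\theta$ and $\theta'$ are *tied* if $S_n(\theta)-S_n(\theta')=O_p(1)$.

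A tie is much stronger than equality of expected scores. With independent observations and no lags, it means that the two scores coincide almost surely.

Assumption 1 below asks for ergodicity, continuity in $\theta$ and a first moment. Assumption 2 asks that the effect of the past on future scores have a finite sum, denoted $\tau$.

**Theorem 1.** *Under Assumptions 1–2 in Appendix A, and for any $w>0$, the following are equivalent.*

*(a) Whenever $\theta$ and $\theta'$ are tied, $P_\theta^{(0)}=P_{\theta'}^{(0)}$ almost surely.*

*(b) The predictives merge for every prior and every $\widehat Q$ with $K_n=o_p(\sqrt n)$.*

*(c) The predictives merge for every prior and every variational family whose exact minimizer $\widehat Q$ satisfies $K_n\le\log2$.*

*For a given prior, the conclusion of (b) requires (a) only for pairs that maximize $\mathcal S$ over the support of that prior.*

The maximizers of $\mathcal S$ may form a continuum, with a different predictive at each point. Lemma 1 verifies (a) for strictly proper scores. Lemma 3 shows that mean-field approximations of Lipschitz models have $K_n=O_p(\log n)$, well within the tolerance in (b).

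**Remark 1.** FLMK impose high-level conditions on $S_n$, while we assume stationarity, compactness and weak dependence. In exchange, their identification, quadratic expansion and prior mass conditions are all dropped. If the optimal predictive is unique, the restricted form of (a) holds trivially and our proof of merging does not use Assumption 2.

### 3.2 Accuracy in Growing Dimension

For a finite-sample bound we use Assumption 3, a quantitative version of (a) with a constant $B$. Define

$$
\epsilon_n=\frac1{\sqrt n}+\frac1n\max_{j\le n}\mathbb E\max_\theta\xi_j(\theta),\qquad \kappa_n=1+\tau+\frac{2+\mathbb EK_n}{w}.
$$

**Theorem 2.** *Under Assumptions 1–3 in Appendix A, for every $n$, every prior and every $\widehat Q$,*

$$
\mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\le\mathbb E\iint d_{\rm TV}\{P_\theta^{(n)},P_{\theta'}^{(n)}\}\,\mathrm d\widehat Q(\theta)\,\mathrm d\Pi_n(\theta')\le12B\sqrt{\kappa_n\epsilon_n}.
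$$

The model may change with $n$, and no curvature of $\mathcal S$ is required.

To assess sharpness, let $\mathfrak M_A(n,d)$ be the class of prediction problems with $w=1$, $\Theta=[0,1]^d$ and a uniform prior such that:

- Assumptions 1–3 hold with $\tau\le A$ and $B\le A$;
- the Lipschitz constant of $f_1$ has mean at most $n^A$;
- for some $\theta_0$, $\ \mathbb E\exp[\lambda\{\xi_j(\theta)-\xi_j(\theta_0)\}]\le e^{An\lambda^2}$ for all $\theta$, $j\le n$ and $|\lambda|\le1/A$.

Call $\widehat Q$ a *Gaussian fit* if it is Gaussian and $K_n$ exceeds the infimum over mean-field distributions by at most one. Both the mean-field optimum and the full-covariance optimum qualify. Put

$$
r_{n,d}=\min\Big[1,\ \big\{(d\log n)^3/n\big\}^{1/4}\Big].
$$

**Theorem 3.** *Fix $A\ge34$. There are positive constants $c,C,n_0$, depending only on $A$, such that the following hold for all $n\ge n_0$ and $d\ge1$.*

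*(i) For every problem in $\mathfrak M_A(n,d)$ and every Gaussian fit,*

$$
\mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\le C\,r_{n,d}.
$$

*(ii) There is a problem in $\mathfrak M_A(n,d)$, with independent Gaussian vector observations and the logarithmic score, for which every Gaussian fit satisfies*

$$
\mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\ge\frac{c\,r_{n,d}}{\{\log(e/r_{n,d})\}^{1/4}}.
$$

*Hence merging holds uniformly over $\mathfrak M_A(n,d_n)$ if and only if $d_n\log n=o(n^{1/3})$.*

**Remark 2.** The threshold has a simple interpretation. Write $H=d\log n$. A model can contain $e^H$ equally good forecasts, and the best two in the sample may then differ in score by only $\sqrt{n/H}$. The exact posterior adds up all parameter regions that represent a forecast, while a Gaussian occupies only one. This can change the log odds by order $H$, which matters once $H^3$ is of order $n$.

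## 4. A Toy Model With Two Optimal Forecasts

Take $\Theta=\{-1,1\}$, $P_\theta^{(t)}=N(\theta,1)$, the logarithmic score, a uniform prior and $w=1$. Then $S_n(1)-S_n(-1)=2\sum_{t\le n}Y_t$. Let $\varepsilon_t$ be independent standard normal variables.

First let $Y_t=\varepsilon_t$. Both values are optimal, and the exact predictive is close to each of $N(\pm1,1)$ with probability tending to $1/2$. There is therefore no fixed limit through which to compare predictives. The two values are not tied, so Theorem 1 applies. The choice $\widehat Q=\delta_1$ has $K_n=O_p(\sqrt n)$ and does not merge. Thus $o_p$ cannot be replaced by $O_p$ in (b).

Now let $Y_t=\varepsilon_t-\varepsilon_{t-1}$, an over-differenced series. The score difference is $2(\varepsilon_n-\varepsilon_0)$, so the two values are tied and the exact predictive remains a non-degenerate mixture. The better of the two point masses has $K_n\le\log2$ and does not merge. Strict propriety and short-range dependence alone therefore do not imply (a).

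## 5. Time Series Examples

We apply Lemma 1, in its notation, to two designs of FLMK. The parameters are restricted to compact sets, smoothly parameterized by $[0,1]^d$ with a uniform prior.

**Gaussian GARCH(1,1).** Suppose the intercept $\theta_2$ is bounded away from zero, $\theta_3,\theta_4\ge0$, and $\theta_3+\theta_4$ is bounded away from one. Each parameter value then generates a stationary process with finite variance. The predictive variance is

$$
\frac{\theta_2}{1-\theta_4}+\theta_3\sum_{j\ge0}\theta_4^j(y_{-j}-\theta_1)^2 .
$$

Choose $\varrho<1$ with $\theta_4\le\varrho^3$ throughout. Histories sharing their last $k$ entries give variances that differ by at most $C\varrho^k\{N(y)+N(y')\}^2$. Condition 2 of Lemma 1 follows with $q=4$, for both the logarithmic score and the continuously ranked probability score.

Let the data follow FLMK's stochastic volatility model with leverage. They have all moments, and inherit geometric $\beta$-mixing from the Gaussian autoregression for log-volatility. Given the volatility path they are independent non-degenerate normal variables, which gives Condition 1.

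**Autoregressive mixture.** Keep the component variances and weights away from zero, and the autoregressive coefficients away from $\pm1$. The logarithmic score and its gradient are bounded by $C(1+Y_t^2+Y_{t-1}^2)$, so Condition 2 holds with $q=2$. The model has a Gaussian mixture as a stationary law.

FLMK's smooth transition data form a Markov chain with a positive continuous transition density, $t_3$ errors, and conditional mean at most $0.9|y|$ in absolute value. The drift function $1+|y|^{5/2}$ gives geometric ergodicity and a moment of order $5/2$ (Meyn and Tweedie, 2009, Chapters 14–15). Condition 1 follows.

In both designs the Lipschitz constant of $f_1$ is integrable. Theorem 1 and Lemmas 1 and 3 therefore show that the mean-field GVP merges with the exact predictive. We need no information about the maximizers of $\mathcal S$. In the second design the score even has infinite variance.

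## 6. Discussion

Variational and exact predictives can agree without approaching any fixed forecast. In a fixed model, the obstruction is a pair of distinct forecasts whose cumulative scores remain a bounded distance apart. In large models a second obstruction appears when $d\log n$ reaches order $n^{1/3}$, and full covariance does not remove it.

The bounds in Theorem 3 differ by the factor $\{\log(e/r_{n,d})\}^{1/4}$, which does not affect the threshold. The lower bound uses a constructed model and makes no claim about a particular network architecture. We verify Assumption 3 for regressions on dependent exogenous covariates. Verifying it for general models with lagged responses, which Theorem 1 covers qualitatively, is left open.

## Appendix A. Theoretical Results

Constants denoted $C$ may change between occurrences.

### A.1 Assumptions and Discussion

**Assumption 1.** The process $(Z_t)$ is stationary and ergodic. Almost surely, $f_1$ is continuous and $\theta\mapsto P_\theta^{(0)}$ is continuous in total variation. Also, $\mathbb E\|f_1\|<\infty$.

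**Assumption 2.** On an extension of the probability space there is a copy $(f_t^*)_{t\ge1}$ of $(f_t)_{t\ge1}$, independent of $\mathcal F_0$, with $\tau:=\sum_{t\ge1}\mathbb E\|f_t-f_t^*\|<\infty$.

This is a coupling condition of the type studied by Dedecker and Prieur (2004). For the last assumption, put $\rho_m(\theta,\theta')=\mathbb E|\xi_m(\theta)-\xi_m(\theta')|$.

**Assumption 3.** For some $B\ge1$, all $\theta,\theta'$ and all $1\le m\le n$,

$$
\mathbb E\big[d_{\rm TV}\{P_\theta^{(n)},P_{\theta'}^{(n)}\}\mid\mathcal F_n\big]\le B\,m^{-1/2}\rho_m(\theta,\theta').
$$

We next give primitive conditions for a scalar series without covariates. Fix $\varrho\in(0,1)$ and $q\ge1$. For a history $y=(y_0,y_{-1},\dots)$, let $N(y)=\sum_{j\ge0}\varrho^j(1+|y_{-j}|)$. When $N(y)<\infty$, let $P_\theta[y]$ be the predictive given $y$, and let $f_\theta[y]$ be the score of $y_0$ given the earlier entries.

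**Lemma 1.** *Assumptions 1–2 and statement (a) of Theorem 1 hold under the following conditions.*

1. *The series $(Y_t)$ is stationary and geometrically $\beta$-mixing, with a finite moment of order greater than $q$. For each $m$, the law of $(Y_1,\dots,Y_m)$ given all other observations is almost surely equivalent to Lebesgue measure.*
2. *Both $f_\theta[y]$ and $P_\theta[y]$ are continuous in $\theta$, the latter in total variation. If $y$ and $y'$ share their $k\ge0$ most recent entries, then, uniformly in $\theta$,*
$$
|f_\theta[y]-f_\theta[y']|+d_{\rm TV}\{P_\theta[y],P_\theta[y']\}\le C\varrho^k\{N(y)+N(y')\}^q.
$$
3. *Each $P_\theta[y]$ is equivalent to Lebesgue measure. Each $\theta$ generates a stationary process with a finite mean, along which every $f_{\theta'}$ is integrable.*
4. *The scoring rule is strictly proper.*

The over-differenced series of Section 4 fails the second part of Condition 1. The conclusion of Lemma 1 is an analogue, for scoring rules, of the classical fact that cohomologous potentials define the same Gibbs measure (Bowen, 1975).

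**Lemma 2.** *Suppose that, given the whole covariate path, the $Y_t$ are independent with densities $p_0(\cdot|X_t)$. Suppose also that the law of $X_{n+1}$ given $\mathcal F_n$ is at most $b$ times its marginal law. Let $P_\theta^{(t)}$ have density $p_\theta(\cdot|X_{t+1})$, use the logarithmic score, and let Assumption 1 hold. Then Assumption 3 holds, with $B$ depending only on $b$, in either of two cases:*

*(i) $p_\theta\le b\,p_0$ for all $\theta$;*

*(ii) $p_\theta(\cdot|x)$ is the $N(\mu_\theta(x),1)$ density, and $\mathbb E|Y-Y'|\ge1/b$ for independent $Y,Y'\sim p_0(\cdot|x)$ and every $x$.*

In (ii), $\mu_\theta$ may be a neural network, and both the mean function and the error law may be misspecified.

### A.2 Preliminary Results

**Lemma 3.** *If $\Theta=[0,1]^d$, the prior is uniform and $S_n$ is $L$-Lipschitz, then some mean-field $Q$ satisfies $\mathrm D(Q\|\Pi_n)\le2d\log(2+wL\sqrt d)+2$.*

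The next lemma is the main step towards Theorem 1. Its proof combines the martingale decomposition of Gordin (1969) with an approximate integration by parts in the style of Stein's method.

**Lemma 4.** *Under Assumptions 1–2, let $\mathcal S(\theta)=\mathcal S(\theta')$ and $h_t=f_t(\theta)-f_t(\theta')$. The pair is tied if and only if*

$$
h_t=g_{t-1}-g_t\quad\text{a.s.},\tag{1}
$$

*where $g_t$ is a fixed integrable function of $(Z_t,Z_{t-1},\dots)$. If the pair is not tied, there are disjoint open neighbourhoods $U,U'$ of $\theta,\theta'$ and a constant $C$ such that, for any prior whose support contains both points and any $\delta>0$,*

$$
\limsup_n\Pr\Big\{\Big|\log\frac{\Pi_n(U)}{\Pi_n(U')}\Big|\le w\delta\sqrt n\Big\}\le C\delta.\tag{2}
$$

Theorem 2 rests on the following inequality.

**Lemma 5.** *Under Assumptions 1–2, for $1\le m\le n$,*

$$
\mathbb E\iint\rho_m\,\mathrm d\widehat Q\,\mathrm d\Pi_n\le4m\epsilon_n+6\kappa_n.
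$$

The last lemma supplies the competing forecasts for Theorem 3(ii).

**Lemma 6.** *Let $k\ge8$, $0<\delta\le1/20$ and $\Gamma\sim N(0,I_k)$. There is a $\delta$-separated set $V$ of at most $(3/\delta)^k$ unit vectors, and a partition of $V$ into non-empty sets $V_1,V_2$, such that*

$$
\Pr\Big\{\big|\max_{v\in V_1}\langle\Gamma,v\rangle-\max_{v\in V_2}\langle\Gamma,v\rangle\big|\le200\delta^2/\sqrt k\Big\}\ge0.37 .
$$

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** Write $N_t(Y)=N(Y_t,Y_{t-1},\dots)$. Mixing implies ergodicity, and Condition 2 with $k=0$ and $y'=0$ gives $\mathbb E\|f_1\|<\infty$. Take $Y^*$ and the coupling time $T$ from Lemma 7. Then

$$
\|f_t-f_t^*\|\le C\varrho^{(t-T+1)_+}\{N_t(Y)+N_t(Y^*)\}^q.
$$

The last factor is bounded in $L^p$ for some $p>1$, and $T$ has a geometric tail. Hölder's inequality gives Assumption 2.

Let $\theta,\theta'$ be tied, so that (1) holds by Lemma 4. Form $Y'$ by redrawing $Y_1,\dots,Y_m$ from their conditional law given the other observations. Then $Y'$ has the same law as $Y$, and

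$$
\sum_{t=1}^J\{h_t(Y)-h_t(Y')\}=g_J(Y')-g_J(Y).
$$

The left side converges as $J\to\infty$ by Condition 2. The Cesàro averages of the right side tend to zero, by the ergodic theorem applied to each process. Hence

$$
\sum_{t\ge1}\{h_t(Y)-h_t(Y')\}=0\quad\text{a.s.}\tag{3}
$$

Let $\widetilde Y$ be a stationary process generated by $\theta$, independent of $Y$. Let $Y^{[m]}$ equal $\widetilde Y$ at times $1,\dots,m$ and $Y$ at all other times. By Conditions 1 and 3, the law of $(Y,Y^{[m]})$ is absolutely continuous with respect to that of $(Y,Y')$. So (3) holds with $Y^{[m]}$ in place of $Y'$, and rearranging gives

$$
\sum_{t=1}^mh_t(\widetilde Y)=\sum_{t=1}^mh_t(Y)+\sum_{t=1}^m\{h_t(\widetilde Y)-h_t(Y^{[m]})\}+\sum_{t>m}\{h_t(Y)-h_t(Y^{[m]})\}.
$$

The first sum on the right is $O_p(1)$. The other two are bounded in absolute value by $R_0$ and $R_m$, where

$$
R_m=C\sum_{k\ge1}\varrho^k\{N_{m+k}(Y)+N_{m+k}(\widetilde Y)\}^q .
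$$

The sequence $(R_m)$ is stationary. It is finite because a stationary integrable sequence grows at most linearly, almost surely. Thus $\sum_{t\le m}h_t(\widetilde Y)=O_p(1)$, and Birkhoff's theorem gives $\mathbb Eh_1(\widetilde Y)=0$.

By strict propriety, the conditional mean of $h_1(\widetilde Y)$ given the past is non-negative, and vanishes only if the two predictives agree. They therefore agree almost surely at the history $(\widetilde Y_0,\widetilde Y_{-1},\dots)$. Replace the $k$ most recent entries of this history by those of $Y$. By Conditions 1 and 3, the new law is absolutely continuous with respect to the old, so the predictives still agree. Condition 2 now gives

$$
d_{\rm TV}\{P_\theta^{(0)},P_{\theta'}^{(0)}\}\le C\varrho^k\{N_0(Y)+N_0(\widetilde Y)\}^q .
$$

Let $k\to\infty$. ∎

**Proof of Lemma 2.** Put $h=\log(p_\theta/p_{\theta'})$. Let $(Y_t')$ be a conditionally independent copy of $(Y_t)$ given the covariates, and let $\Delta_t=h(X_t,Y_t)-h(X_t,Y_t')$. These variables are conditionally independent and symmetric. The triangle, Khintchine and Cauchy–Schwarz inequalities give

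$$
2\rho_m(\theta,\theta')\ge\mathbb E\Big|\sum_{t\le m}\Delta_t\Big|\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_{t\le m}\Delta_t^2\Big)^{1/2}\ge\sqrt{m/3}\;\mathbb E|\Delta_1|.
$$

By the condition on $X_{n+1}$, it suffices to bound the total variation distance at $x$ by a multiple of $\mathbb E[|\Delta_1|\mid X_1=x]$.

In case (i), suppress $x$ and use $|a-a'|\le\max(a,a')\,|\log(a/a')|$ to obtain

$$
\int|p_\theta-p_{\theta'}|\le\iint|p_\theta(y)p_{\theta'}(y')-p_{\theta'}(y)p_\theta(y')|\,\mathrm dy\,\mathrm dy'\le b^2\,\mathbb E[|\Delta_1|\mid X_1=x].
$$

In case (ii), the distance is at most $|\mu_\theta(x)-\mu_{\theta'}(x)|$, while $\Delta_1=\{\mu_\theta(x)-\mu_{\theta'}(x)\}(Y_1-Y_1')$. ∎

**Proof of Lemma 3.** Let $\hat\theta$ maximize $S_n$ and put $\sigma=1/(2+wL\sqrt d)$. Choose $a_i$ so that $\Phi(a_i)$ is the point of $[\sigma,1-\sigma]$ nearest to $\hat\theta_i$. Then $a_i^2\le2\log(1/\sigma)$.

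Let $Q$ be the law of $\Phi(\eta)$ with $\eta\sim N(a,\sigma^2I)$. The prior corresponds to $\eta\sim N(0,I)$, so

$$
\mathrm D(Q\|\Pi)=\tfrac12(|a|^2+d\sigma^2-d)+d\log(1/\sigma)\le2d\log(1/\sigma).
$$

Also $\int|\theta-\hat\theta|\,\mathrm dQ\le2\sigma\sqrt d$. The result follows from $\mathrm D(Q\|\Pi_n)\le\mathrm D(Q\|\Pi)+w\int\{S_n(\hat\theta)-S_n\}\,\mathrm dQ$. ∎

**Proof of Lemma 4.** Clearly (1) implies a tie. We show that (2) holds whenever (1) fails. Applied to the uniform prior on $\{\theta,\theta'\}$, (2) rules out a tie, so this proves the whole lemma.

*Part 1: the effect of one observation.* The coupling in Assumption 2 can be realized as a measurable function of $(Z_s)$ and an independent uniform variable. Shift it to each time $t$, using independent uniform variables. This gives copies $(f_s^{[t]})_{s>t}$ of $(f_s)_{s>t}$ that are independent of $\mathcal F_t$. The enlarged process is stationary and ergodic. Define

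$$
A_t=f_t+\sum_{s>t}(f_s-f_s^{[t]}),\qquad \bar A_t=\|f_t\|+\sum_{s>t}\|f_s-f_s^{[t]}\|,
$$

and let $A_{t,n}$ be $A_t$ with the sum restricted to $s\le n$. Since $\tau<\infty$,

$$
\mathbb E\bar A_t<\infty,\qquad \sum_{t=1}^n\mathbb E\|A_t-A_{t,n}\|=o(n).\tag{4}
$$

Put $a_t=A_t(\theta)-A_t(\theta')$ and $g_t=\sum_{s>t}\mathbb E[h_s\mid\mathcal F_t]$. The series converges in $L^1$, by the coupling and $\mathbb Eh_s=0$. We have $\mathbb E[a_t\mid\mathcal F_t]=h_t+g_t$ and $\mathbb E[a_t\mid\mathcal F_{t-1}]=g_{t-1}$. Thus $M_t=h_t+g_t-g_{t-1}$ is a martingale difference. Because (1) fails, $\gamma:=\mathbb E|M_t|>0$.

The martingale differences

$$
\psi_t=\operatorname{sgn}M_t-\mathbb E[\operatorname{sgn}M_t\mid\mathcal F_{t-1}]
$$

satisfy $|\psi_t|\le2$, $\mathbb E\psi_t^2\le1$ and $\mathbb E\psi_ta_t=\gamma$. By dominated convergence, we may choose disjoint open neighbourhoods $U,U'$ so small that

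$$
e_t=\sup_U|A_t-A_t(\theta)|+\sup_{U'}|A_t-A_t(\theta')|
$$

has mean at most $\gamma/4$.

*Part 2: integration by parts.* For $u\in C(\Theta)$, define

$$
F(u)=\frac1w\log\frac{\int_Ue^{wu}\,\mathrm d\Pi}{\int_{U'}e^{wu}\,\mathrm d\Pi}.
$$

Let $W=F(S_n)/\sqrt n$, $W_t=F(S_n-A_{t,n})/\sqrt n$ and $\Delta_t=\sqrt n(W-W_t)$. Adding a function $v$ to $u$ changes $w^{-1}\log\int_Ue^{wu}\,\mathrm d\Pi$ by an amount between $\inf_Uv$ and $\sup_Uv$. Hence

$$
|\Delta_t-a_t|\le e_t+2\|A_t-A_{t,n}\|,\qquad|\Delta_t|\le2\bar A_t.\tag{5}
$$

Take $\varphi(x)=\tanh(x/\delta)$. The function $S_n-A_{t,n}=S_{t-1}+\sum_{t<s\le n}f_s^{[t]}$ is the sum of an $\mathcal F_{t-1}$-measurable term and a term independent of $\mathcal F_t$. Therefore $\mathbb E\psi_t\varphi(W_t)=0$. By orthogonality of the $\psi_t$,

$$
\begin{aligned}
1\ge\mathbb E\Big[\varphi(W)\frac1{\sqrt n}\sum_{t=1}^n\psi_t\Big]
&=\frac1{\sqrt n}\sum_{t=1}^n\mathbb E\big[\psi_t\{\varphi(W)-\varphi(W_t)\}\big]\\
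&=\mathbb E\Big[\varphi'(W)\frac1n\sum_{t=1}^n\psi_t\Delta_t\Big]+o(1).
\end{aligned}
$$

For the last equality, $\varphi'$ and $\varphi''$ are bounded, so by (5) the total Taylor remainder is at most $C_\delta\,\mathbb E\min(\bar A_1,\bar A_1^2/\sqrt n)\to0$.

Again by (5),

$$
\frac1n\sum_{t=1}^n\psi_t\Delta_t\ge\frac1n\sum_{t=1}^n(\psi_ta_t-2e_t)-\frac4n\sum_{t=1}^n\|A_t-A_{t,n}\|.
$$

By (4) and the ergodic theorem, the right side converges in $L^1$ to a constant that is at least $\gamma/2$. Since $\varphi'$ is bounded and non-negative, $\limsup_n\mathbb E\varphi'(W)\le2/\gamma$. Finally, $\varphi'\ge0.4/\delta$ on $[-\delta,\delta]$, which gives (2) with $C=5/\gamma$. ∎

**Proof of Lemma 5.** Let $(\xi_j')$ be an independent copy of $(\xi_j)$, and put

$$
\Lambda(u)=\frac1w\log\int e^{w(n\mathcal S+u)}\,\mathrm d\Pi,\qquad G=\mathbb E\{\Lambda(\xi_n+\xi_m')-\Lambda(\xi_n)\}.
$$

The functional $\Lambda$ is convex and 1-Lipschitz. We bound $G$ on both sides.

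*Part 1: upper bound.* Write $\xi_{a,b}=\xi_b-\xi_a$. For any integrable $\mathcal F_a$-measurable $u$, Assumption 2 gives

$$
|\mathbb E\Lambda(u+\xi_{a,a+j})-\mathbb E\Lambda(u+\xi_j')|\le\tau.\tag{6}
$$

One application of (6) gives $G\le\mathbb E\Lambda(\xi_{n+m})-\mathbb E\Lambda(\xi_n)+\tau$. For $0\le a\le n$, compare each of $\xi_a+\xi_{a+m,n+m}$ and $\xi_a+\xi_{a,n}$ with $\xi_a+\xi'_{n-a}$. Two further applications give

$$
\mathbb E\Lambda(\xi_{n+m}-\xi_{a,a+m})\le\mathbb E\Lambda(\xi_n)+2\tau .
$$

Let $\nu\propto e^{w(n\mathcal S+\xi_{n+m})}\Pi$. By convexity,

$$
\Lambda(\xi_{n+m})-\Lambda(\xi_{n+m}-\xi_{a,a+m})\le\int\xi_{a,a+m}\,\mathrm d\nu .
$$

Average over $a=0,m,\dots,(k-1)m$, where $k=\lfloor(n+m)/m\rfloor$. Since $n\le km\le2n$, splitting $\xi_{km}$ at time $n$ gives

$$
G\le3\tau+k^{-1}\,\mathbb E\max_\theta\xi_{km}(\theta)\le3\tau+2m\epsilon_n.\tag{7}
$$

*Part 2: lower bound.* We may assume $\mathbb EK_n<\infty$. Condition on the data and on $\xi_m'$. Draw $\theta\sim\widehat Q$ and $\theta'\sim\Pi_n$ independently, and let $R$ be the law of the draw with the larger value of $\xi_m'$, choosing $\theta$ in case of equality. Then $R\le\widehat Q+\Pi_n$. With $p=\mathrm d\widehat Q/\mathrm d\Pi_n$, convexity of $x\log x$ gives

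$$
\mathrm D(R\|\Pi_n)\le\int(1+p)\log(1+p)\,\mathrm d\Pi_n\le K_n+\log4 .
$$

By Lemma 8(i),

$$
\Lambda(\xi_n+\xi_m')-\Lambda(\xi_n)\ge\iint\max\{\xi_m'(\theta),\xi_m'(\theta')\}\,\mathrm d\widehat Q\,\mathrm d\Pi_n-\frac{K_n+2}w .
$$

Use $\max(a,b)=(a+b+|a-b|)/2$, and recall that $\xi_m'$ is centred and independent of the data. This yields

$$
G\ge\frac12\,\mathbb E\iint\rho_m\,\mathrm d\widehat Q\,\mathrm d\Pi_n-\frac{\mathbb EK_n+2}w .
$$

Combining this with (7) proves the lemma. ∎

**Proof of Lemma 6.** Let $V$ be a maximal $\delta$-separated subset of the unit sphere. A volume comparison gives the bound on its size, and every unit vector is within $\delta$ of $V$.

Put $\gamma=200\delta^2/\sqrt k$. Let $C_v$ be the set of $x$ with $\langle x,v-v'\rangle>0$ for all $v'\in V\setminus\{v\}$. Let $C_v^-$ be the subset on which all these inner products exceed $\gamma$ and $|x|\le2\sqrt k$.

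For $x\in C_v^-$, write $x=av+z$ with $z\perp v$. As $v$ is the point of $V$ nearest to $x/|x|$, we have $|z|\le\delta|x|$ and $a\ge0.99|x|$. Let $\lambda=8/k\le1$. We claim that $x+\lambda z\in C_v$.

Put $b=v-v'$, so that $\langle v,b\rangle=|b|^2/2$. If $|b|\ge5\delta$, then

$$
\langle x+\lambda z,b\rangle\ge a|b|^2/2-2|z||b|>0 .
$$

If $|b|<5\delta$, then

$$
\langle x+\lambda z,b\rangle=(1+\lambda)\langle x,b\rangle-\lambda a|b|^2/2>\gamma-200\delta^2/\sqrt k=0 .
$$

This proves the claim.

The linear map $x\mapsto x+\lambda z$ has Jacobian $(1+8/k)^{k-1}\ge2^7$. On $C_v^-$ it multiplies the Gaussian density by at least $e^{-3\lambda|z|^2/2}\ge e^{-48\delta^2}\ge e^{-0.12}$. Hence $\Pr(\Gamma\in C_v^-)\le0.01\Pr(\Gamma\in C_v)$.

Sum over $v$ and use $\Pr(|\Gamma|>2\sqrt k)\le1/4$. With probability at least $0.74$, the two largest values of $\langle\Gamma,v\rangle$ differ by at most $\gamma$. A uniformly random partition separates the two corresponding vectors with probability $1/2$, so some fixed partition has the stated property. ∎

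### A.4 Proofs of Theorems in Section 3

**Proof of Theorem 1.** Clearly (b) implies (c).

*(c) implies (a).* Let $\theta\ne\theta'$ be tied. Take the uniform prior on this pair and the family $\{\delta_\theta,\delta_{\theta'}\}$. The minimizer has $K_n\le\log2$, and

$$
d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}=\frac{d_{\rm TV}\{P_\theta^{(n)},P_{\theta'}^{(n)}\}}{1+\exp\{w|S_n(\theta)-S_n(\theta')|\}} .
$$

The denominator is $O_p(1)$, and the law of the numerator does not depend on $n$. Merging therefore forces the numerator to vanish almost surely.

*(a) implies (b).* Replace $\Theta$ by the support of the prior, which carries $\widehat Q$ whenever $K_n<\infty$. We use (a) only for pairs of maximizers. The function $\bar d(\theta,\theta')=\mathbb E\,d_{\rm TV}\{P_\theta^{(0)},P_{\theta'}^{(0)}\}$ is continuous. We claim that each pair with $\bar d>0$ has an open neighbourhood $U\times U'$ such that

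$$
\lim_{\delta\downarrow0}\limsup_n\Pr\big[\min\{\Pi_n(U),\Pi_n(U')\}>e^{-w\delta\sqrt n}\big]=0.\tag{8}
$$

If both points maximize $\mathcal S$, they are not tied, and (8) follows from Lemma 4. Otherwise one of them, say $\theta$, has a neighbourhood $U$ with $\sup_U\mathcal S<\max\mathcal S$. The ergodic theorem in $C(\Theta)$ gives $\|\xi_n\|/n\to0$, and every neighbourhood of a maximizer has positive prior mass. Hence $\Pi_n(U)\le e^{-cn}$ for some $c>0$ with probability tending to one, and (8) holds with $U'=\Theta$.

Outside the event in (8), Lemma 8(ii) gives

$$
\widehat Q(U)\,\Pi_n(U')\le e^{-w\delta\sqrt n}+\frac{K_n+\log2}{w\delta\sqrt n}.
$$

Thus $\widehat Q(U)\Pi_n(U')\to0$ in probability. For any $\alpha>0$, finitely many such neighbourhoods cover the compact set $\{\bar d\ge\alpha\}$. So $(\widehat Q\otimes\Pi_n)\{\bar d\ge\alpha\}\to0$ in probability.

Let $\omega_n(\alpha)=\sup_{\bar d<\alpha}d_{\rm TV}\{P_\theta^{(n)},P_{\theta'}^{(n)}\}$, whose law does not depend on $n$. Almost surely, the distance at time zero vanishes on a countable dense subset of $\{\bar d=0\}$, and hence on the whole set. Continuity and compactness then give $\omega_0(\alpha)\to0$ almost surely as $\alpha\downarrow0$. By convexity,

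$$
d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\le\omega_n(\alpha)+(\widehat Q\otimes\Pi_n)\{\bar d\ge\alpha\}.
$$

Let $n\to\infty$ and then $\alpha\downarrow0$. ∎

**Proof of Theorem 2.** The first inequality is convexity. The second is trivial if $\kappa_n\epsilon_n\ge1$. Otherwise $1\le\kappa_n/\epsilon_n<\epsilon_n^{-2}\le n$, so $m=\lceil\kappa_n/\epsilon_n\rceil$ is at most $\min(n,2\kappa_n/\epsilon_n)$. Condition on $\mathcal F_n$, and apply Assumption 3 and Lemma 5. The expected double integral is at most

$$
Bm^{-1/2}(4m\epsilon_n+6\kappa_n)\le(4\sqrt2+6)B\sqrt{\kappa_n\epsilon_n}\le12B\sqrt{\kappa_n\epsilon_n}.\qquad∎
$$

**Proof of Theorem 3.** Write $H=d\log n$, $r=r_{n,d}$ and $\ell=\log(e/r)$. Throughout, $n$ is large and all $o(\cdot)$ terms are uniform in $d$.

*Part 1: the upper bound.* We may assume $H^3\le n$. Lemma 3 and Jensen's inequality give $\kappa_n\le CH$.

A grid of spacing $n^{-A-2}$ has at most $e^{(A+3)H}$ points. For $j\le n$, restricting to this grid changes $\mathbb E\max_\theta\xi_j$ by at most $2$. Since $\mathbb E\xi_j(\theta_0)=0$, the exponential moment bound with $\lambda=A^{-1}\sqrt{H/n}$ gives

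$$
\mathbb E\max_\theta\xi_j(\theta)\le2+(A+3)H/\lambda+An\lambda .
$$

Therefore

$$
\epsilon_n\le C\sqrt{H/n},\tag{9}
$$

and Theorem 2 proves (i).

*Part 2: the model for the lower bound.* It suffices to treat $H^3\le n$. Otherwise, use only the first $d'=\lfloor n^{1/3}/\log n\rfloor$ coordinates, for which $r_{n,d'}\ge1/2$. The posterior then factorizes, and marginalization does not increase $\mathrm D$. So the marginal of a Gaussian fit is a Gaussian fit for the smaller problem.

Set

$$
\delta=\frac r{20\,\ell^{1/4}},\qquad k=\Big\lceil\frac{8H}{\log(3/\delta)}\Big\rceil,\qquad\zeta=\frac{16H}n .
$$

As $n^{-1/4}\le r\le1$, we have $\ell\le\log n$ and $4\le\log(3/\delta)\le\min(8\ell,\log n)$. Hence $\max(8,H/\ell)\le k\le3H$. The set $V=V_1\cup V_2$ of Lemma 6 has at most $e^{9H}$ elements, and $200\delta^2\sqrt{n/k}\le H$. Also,

$$
d\zeta\le16r^4/H=o(\delta),\qquad(H/n)^{1/4}=r/\sqrt H=o(\delta).\tag{10}
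$$

We work in the coordinates $\eta=\Phi^{-1}(\theta)$, where the prior is $N(0,I_d)$. The set $n^{-27}\mathbb Z^d\cap[0,1]^d$ has at least $e^{27H}$ points. Using distinct points of this set as centres, assign

- to each $v\in V_1$, one cube of half-width $n^{-28}$;
- to each $v\in V_2$, $e^{18H}=n^{18d}$ cubes of half-width $n^{-33}$.

These cubes are disjoint. Within a cube, let $u(\eta)$ be the $\ell_\infty$ distance to its centre divided by its half-width. Outside the cubes, let $u=1$. On a cube assigned to $v$, define

$$
\mu(\eta)=\big((1-u)v,\ 2+2u\big)\in\mathbb R^{k+1},
$$

and elsewhere put $\mu=(0,4)$. The predictive is $P_\eta=N(\mu(\eta),I_{k+1})$, and the observations are independent $N(0,I_{k+1})$ vectors.

This problem belongs to $\mathfrak M_A(n,d)$. Indeed, $\tau=0$. Assumption 3 holds with $B=1$, because $\rho_m=\sqrt{2m/\pi}\,|\mu-\mu'|$ and the total variation distance is at most $|\mu-\mu'|/\sqrt{2\pi}$. Since $|\mu|\le4$, the exponential moment is at most $e^{32n\lambda^2}$. Finally, $\mu$ is $\sqrt5\,n^{33}$-Lipschitz in $\eta$ and constant outside $(-2,2)^d$, so it is $50n^{33}$-Lipschitz in $\theta$. The Lipschitz constant of $f_1$ thus has mean at most $50n^{33}(\sqrt{k+1}+4)\le n^{34}$.

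Put $G_v=N((v,2),I_{k+1})$. On the cubes of $v$,

$$
d_{\rm TV}\{P_\eta,G_v\}\le u(\eta).\tag{11}
$$

Write $n^{-1/2}\sum_{t\le n}Y_t=(\Gamma,\Gamma_0)$, $T_v=\sqrt n\langle\Gamma,v\rangle$ and $T^*=\max_VT_v$. Up to a term free of $\eta$, the cumulative score is

$$
T(\eta)=(1-u)T_v+2u\sqrt n\,\Gamma_0-n(3u+5u^2/2),
$$

where $v$ is arbitrary outside the cubes.

Let $E$ be the event that $\max_V|T_v|+2\sqrt n|\Gamma_0|\le n/2$ and that each $V_i$ contains some $v_i$ with $T_{v_i}\ge T^*-H$. Since $H\le n^{1/3}$, a Gaussian union bound and Lemma 6 give $\Pr(E)\ge1/3$. On $E$,

$$
T_v-6nu\le T(\eta)\le T_v-2nu.\tag{12}
$$

We work on $E$ in Parts 3 and 4.

*Part 3: a Gaussian fit selects $V_1$.* Let $a$ be the centre of the cube of $v_1$, and let $Q_0=N(a,n^{-60}I_d)$. By (12), $T(\eta)\ge T_{v_1}-7n^{29}|\eta-a|$ everywhere. Hence $\int T\,\mathrm dQ_0\ge T^*-H-1$. Also $\mathrm D(Q_0\|\Pi)\le30H+1$.

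A Gaussian fit therefore satisfies $\int T\,\mathrm d\widehat Q-\mathrm D(\widehat Q\|\Pi)\ge T^*-32H$. With (12), this gives

$$
2n\int u\,\mathrm d\widehat Q+\mathrm D(\widehat Q\|\Pi)\le32H.\tag{13}
$$

In particular, $\int u\,\mathrm d\widehat Q\le\zeta$, and the mass outside the cubes is at most $\zeta$.

Almost all of the remaining mass lies in one cube. To see this, fix a coordinate $i$ and consider the intervals of half-width $n^{-28}$ centred on $n^{-27}\mathbb Z$. The $i$th marginal has mass at most $\zeta$ outside their union. Let $c_i$ be a centre nearest to the mean of that marginal, and shift every other interval towards the mean by $n^{-27}/3$.

The shift increases the Gaussian mass of each interval. The shifted intervals are disjoint from one another and from the original ones. So the intervals not centred at $c_i$ have total mass at most $\zeta$. A union bound over $i$ shows that one cube has mass at least $1-2d\zeta$.

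A cube assigned to $V_2$ has prior mass at most $e^{-33H}$. If the selected cube were of this type, Lemma 8(ii) would give

$$
\mathrm D(\widehat Q\|\Pi)\ge33H(1-2d\zeta)-\log2>32H,
$$

contradicting (13). By (11), there is therefore $v\in V_1$ with

$$
d_{\rm TV}\{P_Q^{(n)},G_v\}\le3d\zeta.\tag{14}
$$

*Part 4: the exact posterior selects $V_2$.* In each cube of $v_2$, the set $\{u\le1/n\}$ has prior mass at least $e^{-35H}$, and $T\ge T^*-H-6$ there. Thus

$$
\int e^T\,\mathrm d\Pi\ge e^{T^*-18H-6}.
$$

The cubes of $V_1$ contribute at most $e^{T^*+9H-28H}$ to this integral, and the set $\{u>\zeta\}$ contributes at most $e^{T^*-32H}$. Hence the points in cubes of $V_2$ with $u\le\zeta$ have posterior mass at least $1/2$.

Let $J=\iint d_{\rm TV}\{P_\eta,P_{\eta'}\}\,\mathrm d\Pi_n\,\mathrm d\Pi_n$. One of these points satisfies $\int d_{\rm TV}\{P_\eta,P_{\eta'}\}\,\mathrm d\Pi_n(\eta')\le2J$. By (11), there is $v'\in V_2$ with

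$$
d_{\rm TV}\{P_\Pi^{(n)},G_{v'}\}\le2J+\zeta.\tag{15}
$$

*Part 5: conclusion.* Theorem 2 with $\widehat Q=\Pi_n$, together with (9) and (10), gives $\mathbb EJ\le C(H/n)^{1/4}=o(\delta)$. Since $|v-v'|\ge\delta$,

$$
d_{\rm TV}\{G_v,G_{v'}\}\ge2\Phi(\delta/2)-1\ge\delta/3 .
$$

Combining this with (10), (14) and (15), we obtain

$$
\mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\ge\tfrac13(\delta/3-4d\zeta)-2\,\mathbb EJ\ge\delta/10 .
$$

This proves (ii). ∎

### A.5 Additional Lemmas

The following known results are used without proof.

**Lemma 7** (Goldstein, 1979; Rio, 2017, Chapter 5). *Let $(Y_t)_{t\in\mathbb Z}$ be a stationary real process with $\beta$-mixing coefficients $\beta(t)$. On an extension of the probability space there is a copy $(Y_t^*)_{t\in\mathbb Z}$, independent of $(Y_t)_{t\le0}$, such that $T=\inf\{t\ge1:Y_s=Y_s^*\text{ for all }s\ge t\}$ satisfies $\Pr(T>t)=\beta(t)$ for all $t\ge1$.*

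**Lemma 8** (Donsker–Varadhan and data processing inequalities). *For probability measures $Q$ and $P$, a bounded measurable function $u$ and a measurable set $U$:*

*(i) $\log\int e^u\,\mathrm dP\ge\int u\,\mathrm dQ-\mathrm D(Q\|P)$;*

*(ii) $Q(U)\log\{1/P(U)\}\le\mathrm D(Q\|P)+\log2$.*
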